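\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\DN{\mathrm{DN}}
\newcommand\NN{\mathrm{NN}}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Dirichlet-Neumann and Neumann-Neumann Methods in Elliptic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the convergence results of Gander and Lu for the Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods applied to an elliptic control problem with $H^{-1}$ regularization. As in their analysis, the conductivity is one, and the domain is the unit interval or the unit square, cut into two intervals or two rectangles. On the interval, we use a single pair of subdomain solutions with equal outward flux, whose interface values $p$ and $q$ add up to one. With relaxation parameter $\theta$, a DN step sends the interface error $p$ to $p-\theta$, and an NN step sends $pq$ to $pq-\theta$. This gives at once the exact convergence ranges and the parameters for convergence in two iterations. A sine expansion then proves the results for the square, where we also find the exact ranges and the optimal parameters in closed form. We end with a numerical example.
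\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega$ be a bounded domain, and let a control $u$ determine a state $y$ through
\begin{equation}\label{eq:state}
    -\Div(\kappa\nabla y)=u \quad\text{in }\Omega, \qquad y=0 \quad\text{on }\partial\Omega,
\end{equation}
where the conductivity $\kappa$ lies between two positive constants. One may think of $u$ as a heat source and of $y$ as the resulting temperature. Given a target $\hat y\in L^2(\Omega)$ and a weight $\nu>0$, we look for the control that minimizes
\begin{equation}\label{eq:J}
    J(y,u)=\frac12\|y-\hat y\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{H^{-1}(\Omega)}^2 .
\end{equation}

The Dirichlet-Neumann (DN) method~\cite{BW} and the Neumann-Neumann (NN) method~\cite{BGLV} are classical domain decomposition (DD) methods. Relaxation parameters for which the DN method terminates on model problems go back at least to~\cite{FQZ}, and control problems with $L^2$ regularization are treated in~\cite{GKM18}. For Problem~\eqref{eq:state}-\eqref{eq:J} with $\kappa=1$ and two subdomains, Gander and Lu~\cite{GL} found the exact convergence ranges of both methods on an interval, and sufficient conditions on a square. They take the DN convergence factor from the calculation in~\cite{GKM16}, and obtain the NN factor by solving four boundary value problems. The shortest earlier argument known to us uses the Dirichlet-to-Neumann maps $S_1,S_2$ of the subdomains, see~\cite{QV} and~\cite[Lemma~3.1]{NX}. One computes these maps, inverts them for the Neumann steps, and composes the results into the iteration operators $I-\theta S_2^{-1}(S_1+S_2)$ and $I-\theta(S_1^{-1}+S_2^{-1})(S_1+S_2)$.

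Both arguments are elementary, and both follow an arbitrary error through the subdomain solves. We avoid this by choosing the error. For a suitable choice, all six subdomain functions in one step of the two methods can be written down from a single pair $w_1,w_2$, and each check reduces to the identity $p+q=1$ for the interface values of this pair. There are no coefficients to solve for, and no interface maps to invert or compose. The pair itself is classical: $(w_1,-w_2)$ is the double layer potential with unit jump. It is written out by Claeys, Dolean and Gander~\cite[Section~3.1]{CDG} in their study of multitrace and optimal Schwarz iterations, where $p$ and $q$ appear as the diagonal entries of a Calder\'on projector. Our contribution is its use as a test case for the DN and NN methods.

Section~\ref{sec:2} recalls the optimality system. In Section~\ref{sec:3} we prove all seven theorems of~\cite{GL}, as Theorems~\ref{thm:one}--\ref{thm:2d}, and then sharpen the result for the square in Theorem~\ref{thm:opt}. Section~\ref{sec:4} contains an example and our conclusions.

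\section{Regularization in \texorpdfstring{$H^{-1}$}{H-1}}\label{sec:2}

Equation~\eqref{eq:state} is a bijection between controls $u\in H^{-1}(\Omega)$ and states $y\in H^1_0(\Omega)$. Following~\cite{NS}, we measure the control by the energy of its state, $\|u\|_{H^{-1}(\Omega)}^2:=\int_\Omega\kappa|\nabla y|^2$. Then $J$ is a coercive quadratic functional of $y$ alone, and its minimizer solves
\begin{equation}\label{eq:opt}
    -\nu\Div(\kappa\nabla y)+y=\hat y \quad\text{in }\Omega, \qquad y=0 \quad\text{on }\partial\Omega .
\end{equation}
The DD methods are applied to this equation. Their errors satisfy the same iterations with $\hat y=0$.

\section{Convergence Analysis of DD methods}\label{sec:3}

We assume $\kappa=1$, except in Remark~\ref{rem:kappa}, and allow any $\nu>0$, any interface position $\alpha\in(0,1)$ and any relaxation parameter $\theta\in\R$. A method \emph{converges} if, for every initial error, its subdomain errors $e_1^n,e_2^n$ tend to zero in $H^1$. It \emph{converges in two iterations} if they always vanish at $n=2$.

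We begin with $\Omega=(0,1)$, $\Omega_1=(0,\alpha)$ and $\Omega_2=(\alpha,1)$, and put $\mu:=\nu^{-1/2}$. A \emph{local solution} on $\Omega_j$ is a function $v$ with $v''=\mu^2v$ that vanishes at the outer endpoint of $\Omega_j$. Its \emph{value} is $v(\alpha)$, and its \emph{flux} is the outward derivative $\partial_{n_j}v(\alpha)$. Either number determines $v$, because
\begin{equation}\label{eq:energy}
    v(\alpha)\,\partial_{n_j}v(\alpha)=\int_{\Omega_j}\big((v')^2+\mu^2v^2\big)>0 \qquad\text{unless } v=0 .
\end{equation}
With $t_1:=\tanh(\mu\alpha)$ and $t_2:=\tanh(\mu(1-\alpha))$, the two local solutions
\[
    w_1(x):=\frac{\sinh(\mu x)}{(t_1+t_2)\cosh(\mu\alpha)}, \qquad
    w_2(x):=\frac{\sinh(\mu(1-x))}{(t_1+t_2)\cosh(\mu(1-\alpha))}
\]
have the same flux, and their values are
\begin{equation}\label{eq:pq}
    p:=\frac{t_1}{t_1+t_2}>0, \qquad q:=\frac{t_2}{t_1+t_2}>0, \qquad\text{so that}\quad p+q=1 .
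\end{equation}

Given the interface error $e_\alpha^{n-1}$, the DN method computes local solutions $e_1^n,e_2^n$ and a new interface error by
\begin{equation}\label{eq:DN}
    \begin{gathered}
        e_1^n(\alpha)=e_\alpha^{n-1}, \qquad \partial_{n_2}e_2^n(\alpha)=-\partial_{n_1}e_1^n(\alpha),\\
        e_\alpha^n=(1-\theta)e_\alpha^{n-1}+\theta e_2^n(\alpha).
    \end{gathered}
\end{equation}
Take $e_\alpha^{n-1}=p$. Then $e_1^n=w_1$ and $e_2^n=-w_2$, so that
\begin{equation}\label{eq:stepDN}
    e_\alpha^n=p-\theta(p+q)=p-\theta .
\end{equation}

The NN method computes local solutions $e_j^n,\psi_j^n$, $j=1,2$, and a new interface error by
\begin{equation}\label{eq:NN}
    \begin{gathered}
        e_j^n(\alpha)=e_\alpha^{n-1}, \qquad \partial_{n_j}\psi_j^n(\alpha)=\partial_{n_1}e_1^n(\alpha)+\partial_{n_2}e_2^n(\alpha),\\
        e_\alpha^n=e_\alpha^{n-1}-\theta\big(\psi_1^n(\alpha)+\psi_2^n(\alpha)\big).
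    \end{gathered}
\end{equation}
Take $e_\alpha^{n-1}=pq$. Then $e_1^n=qw_1$ and $e_2^n=pw_2$. Since $q+p=1$, their fluxes add up to the common flux of $w_1$ and $w_2$. Hence $\psi_j^n=w_j$, and
\begin{equation}\label{eq:stepNN}
    e_\alpha^n=pq-\theta(p+q)=pq-\theta .
\end{equation}

A step of either method is linear in the single number $e_\alpha^{n-1}$, so one nonzero input determines it. For every initial error, \eqref{eq:stepDN} and~\eqref{eq:stepNN} therefore give
\begin{equation}\label{eq:factor}
    e_j^n=\Big(1-\frac{\theta}{\theta^\star}\Big)^{n-1}e_j^1,
    \qquad
    \theta^\star:=\begin{cases}p&\text{for DN},\\ pq&\text{for NN}.\end{cases}
\end{equation}
Since $e_1^1\ne0$ whenever $e_\alpha^0\neq0$, the convergence factor is exactly $|1-\theta/\theta^\star|$. The one-dimensional results~\cite[Theorems~1--5]{GL} can now be read off.

\begin{theorem}\label{thm:one}
    On the interval, the DN method with $\theta=1$ converges exactly when $\alpha>\frac12$.
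\end{theorem}

\begin{proof}
    The factor is $|1-1/p|=t_2/t_1$, and $\tanh$ is strictly increasing.
\end{proof}

\begin{theorem}\label{thm:sym}
    On the interval with $\alpha=\frac12$, the convergence factors are $|1-2\theta|$ for DN and $|1-4\theta|$ for NN, for every $\nu$. Two iterations suffice for $\theta=\frac12$ and $\theta=\frac14$, respectively.
\end{theorem}

\begin{proof}
    Here $p=q=\frac12$.
\end{proof}

\begin{theorem}\label{thm:main}
    On the interval, for any $\alpha\in(0,1)$, each method converges if and only if $0<\theta<2\theta^\star$, and converges in two iterations if and only if $\theta=\theta^\star$. With $\mu=\nu^{-1/2}$, the two values of $\theta^\star$ are
    \begin{equation}\label{eq:star}
        \begin{aligned}
            \theta^\star_\DN&=\frac1{1+\tanh(\mu(1-\alpha))\coth(\mu\alpha)},\\
            \theta^\star_\NN&=\frac1{\big(\tanh(\mu\alpha)+\tanh(\mu(1-\alpha))\big)\big(\coth(\mu\alpha)+\coth(\mu(1-\alpha))\big)} .
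        \end{aligned}
    \end{equation}
\end{theorem}

\begin{proof}
    The factor $|1-\theta/\theta^\star|$ is less than one exactly for $0<\theta<2\theta^\star$, and is zero exactly for $\theta=\theta^\star$. By~\eqref{eq:pq}, we have $1/p=1+t_2/t_1$ and $1/(pq)=(t_1+t_2)(1/t_1+1/t_2)$.
\end{proof}

\begin{remark}\label{rem:kappa}
    The proof explains how the two formulas in~\eqref{eq:star} are related:
    \[
        \theta^\star_\NN=\theta^\star_\DN\,(1-\theta^\star_\DN).
    \]
    On the interval, this relation and the two equivalences in Theorem~\ref{thm:main} hold for any measurable $\kappa$ between two positive constants. Local solutions then satisfy $(\kappa v')'=\mu^2v$, and the flux is $\kappa\partial_{n_j}v(\alpha)$. The two local solutions with unit flux have positive values, by the analogue of~\eqref{eq:energy}. Dividing both by the sum of these values gives a pair with equal flux and $p+q=1$, which is all that~\eqref{eq:stepDN}--\eqref{eq:factor} use.
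\end{remark}

We turn to the square $\Omega=(0,1)^2$, with $\Omega_1=(0,\alpha)\times(0,1)$, $\Omega_2=(\alpha,1)\times(0,1)$ and interface $\Gamma=\{\alpha\}\times(0,1)$. Let $V_j$ be the space of functions in $H^1(\Omega_j)$ that vanish on $\partial\Omega_j\setminus\Gamma$. The initial error lies in the common trace space $H^{1/2}_{00}(\Gamma)$ of $V_1$ and $V_2$. A local solution is now a function $v\in V_j$ with $\Delta v=\nu^{-1}v$. Its value is its trace on $\Gamma$, and its flux is the functional
\begin{equation}\label{eq:flux}
    \phi|_\Gamma\longmapsto\int_{\Omega_j}\big(\nabla v\cdot\nabla\phi+\nu^{-1}v\phi\big), \qquad \phi\in V_j .
\end{equation}
With these meanings, \eqref{eq:DN} and~\eqref{eq:NN} are well posed by the Lax--Milgram lemma.

As in~\cite{GL}, we expand in the functions $\sin(k\pi x_2)$, $k\ge1$. Take $\phi=\varphi(x_1)\sin(k\pi x_2)$ in~\eqref{eq:flux}, first with $\varphi$ compactly supported and then with $\varphi(\alpha)=1$. This shows that the $k$th coefficients of the iterates are one-dimensional local solutions that obey~\eqref{eq:DN} or~\eqref{eq:NN}, with $\mu$ replaced by
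\[
    \mu_k:=\sqrt{\nu^{-1}+k^2\pi^2}.
\]
For either method, let $\theta_k^\star$ be the number~\eqref{eq:star} at $\mu=\mu_k$, and let $e_{j,k}^1$ be the $k$th term of the sine series of $e_j^1$. The sine expansion of a function in $V_j$ is orthogonal in $H^1(\Omega_j)$, so~\eqref{eq:factor} yields
\begin{equation}\label{eq:parseval}
    \|e_j^n\|_{H^1(\Omega_j)}^2=\sum_{k\ge1}\Big|1-\frac{\theta}{\theta_k^\star}\Big|^{2(n-1)}\|e_{j,k}^1\|_{H^1(\Omega_j)}^2 .
\end{equation}

\begin{theorem}\label{thm:2d}
    On the square, each method satisfies
    \[
        \|e_j^n\|_{H^1(\Omega_j)}\le\rho^{\,n-1}\|e_j^1\|_{H^1(\Omega_j)}, \qquad \rho:=\sup_{k\ge1}\Big|1-\frac{\theta}{\theta_k^\star}\Big|,
    \]
    and hence converges whenever $\rho<1$. If $\alpha=\frac12$, equality holds for every $\nu$, with $\rho=|1-2\theta|$ for DN and $\rho=|1-4\theta|$ for NN. Two iterations then suffice for $\theta=\frac12$ and $\theta=\frac14$, respectively.
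\end{theorem}

\begin{proof}
    Bound each factor in~\eqref{eq:parseval} by $\rho^{2(n-1)}$. If $\alpha=\frac12$, all $\theta_k^\star$ equal $\frac12$ for DN and $\frac14$ for NN.
\end{proof}

\begin{remark}
    The suprema in~\cite[Theorem~7]{GL} also include $k=0$, although $\sin(0\cdot\pi x_2)=0$. They are at least as large as $\rho$, so Theorem~\ref{thm:2d} contains~\cite[Theorems~6 and~7]{GL}.
\end{remark}

All the theorems of~\cite{GL} are now proved. The parameters $p$ and $pq$ also make it easy to evaluate and minimize $\rho$. For the minimization we use the classical equioscillation argument, which~\cite{GL} applies to a numerical example.

\begin{theorem}\label{thm:opt}
    On the square, let $r:=\sinh((2\alpha-1)\mu_1)/\sinh\mu_1$. The range of $\theta$ in which $\rho<1$, the minimizer of $\rho$ and the minimum are as follows:
    \[
        \renewcommand{\arraystretch}{2.2}
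        \begin{array}{c|c|c|c}
            & \rho<1 & \text{optimal }\theta & \min\rho\\ \hline
            \DN & 0<\theta<\min\{1,1+r\} & \dfrac{1+r}{2+r} & \dfrac{|r|}{2+r}\\
            \NN & 0<\theta<\dfrac{1-r^2}{2} & \dfrac{1-r^2}{4-2r^2} & \dfrac{r^2}{2-r^2}
        \end{array}
    \]
    Outside these ranges the methods do not converge, with one exception: the DN method converges for $\theta=1$ if $\alpha>\frac12$.
\end{theorem}

\begin{proof}
    At $\mu=\mu_k$, the addition formulas give
    \[
        r_k:=p-q=\frac{t_1-t_2}{t_1+t_2}=\frac{\sinh((2\alpha-1)\mu_k)}{\sinh\mu_k}.
    \]
    Thus $\theta_k^\star=(1+r_k)/2$ for DN and $\theta_k^\star=(1-r_k^2)/4$ for NN. For $0<d<1$, the function $\sinh(d\mu)/\sinh\mu$ decreases strictly to zero. Indeed, its logarithmic derivative $d\coth(d\mu)-\coth\mu$ is negative, since $s\coth s$ is strictly increasing for $s>0$. Therefore $r_k$ tends monotonically from $r_1=r$ to $0$ without changing sign. The infimum $m$ and the supremum $M$ of the $\theta_k^\star$ are then given by
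    \[
        \{m,M\}=\Big\{\frac{1+r}2,\frac12\Big\}\ \text{for DN}, \qquad
        \{m,M\}=\Big\{\frac{1-r^2}4,\frac14\Big\}\ \text{for NN}.
    \]
    For $\theta\le0$ we have $\rho\ge1$, and for $\theta>0$ we have $\rho=\max\{\theta/m-1,\,1-\theta/M\}$. Hence $\rho<1$ exactly for $0<\theta<2m$. The minimum occurs where the two expressions agree, at $\theta=2mM/(m+M)$, and equals $(M-m)/(M+m)$. This gives the table.

    Finally, a method converges if and only if $0<\theta<2\theta_k^\star$ for every $k\ge1$. Sufficiency follows from~\eqref{eq:parseval} by dominated convergence, and necessity from the initial errors $\sin(k\pi x_2)$. The condition is the same as $0<\theta<2m$ when the infimum $m$ is attained. It fails to be attained only for DN with $\alpha>\frac12$, where the condition becomes $0<\theta\le1$.
\end{proof}

\section{Numerical example}\label{sec:4}

We evaluate the formulas for $\nu=1$ and $\alpha=\frac13$, the test case of~\cite{GL}. No discretization is involved. On the interval, $p\approx0.3555$ and $pq\approx0.2291$, in agreement with the parameters used there. On the square, $r\approx-0.0988$. Table~\ref{tab:1} lists the resulting values. Keeping the index $k=0$ amounts to replacing $\mu_1$ by $\nu^{-1/2}$ in the table of Theorem~\ref{thm:opt}. This gives $\theta\approx0.416$, $\rho\approx0.169$ for DN and $\theta\approx0.239$, $\rho\approx0.044$ for NN, close to the values reported in~\cite{GL}. The optimal factors for the Dirichlet problem on the square are thus noticeably smaller than those values.

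\begin{table}[ht]
    \centering
    \begin{tabular}{l|c|c|c}
        & convergence range & optimal $\theta$ & optimal factor\\ \hline
        DN, interval & $(0,\,0.7111)$ & $0.3555$ & $0$\\
        NN, interval & $(0,\,0.4583)$ & $0.2291$ & $0$\\
        DN, square & $(0,\,0.9012)$ & $0.4740$ & $0.0520$\\
        NN, square & $(0,\,0.4951)$ & $0.2488$ & $0.0049$
    \end{tabular}
    \caption{Rounded values from Theorems~\ref{thm:main} and~\ref{thm:opt} for $\nu=1$ and $\alpha=\frac13$.}
    \label{tab:1}
\end{table}

In summary, the two-subdomain analysis of both methods rests on the steps $p\mapsto p-\theta$ and $pq\mapsto pq-\theta$. Hyperbolic functions are needed only to evaluate $p$, which is why the argument also covers variable conductivity on the interval. It does use that the interface error is a single number, either directly or after separation of variables, and we make no claim for more subdomains or for curved interfaces.

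\end{document}
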